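\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Finite-Type Capacity-Achieving Codes\\ for DNA Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNA labeling channel reports where prescribed words, called labels, occur in a sequence. Wu, Cao, Liu and Bai determined its capacity for every single label, built codes attaining it, and asked for an extension to constrained inputs. We study whether the capacity is attained by a code of finite type, that is, by a zero-error code specified by finitely many forbidden words. In symbolic dynamics this is the question, going back to Marcus, Petersen and Williams in 1984, of whether a factor code is finite-to-one and onto on some subshift of finite type.

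We prove that no algorithm answers this question. It is undecidable for every fixed single label over an alphabet of at least four letters, when the instance is an input constraint of finite type. It is also undecidable for unconstrained DNA sequences, when the instance is a set of labels of equal length that share one color. Both statements hold even among channels whose outputs are known explicitly and whose capacity is attained by a Markov input. In contrast, suppose that the labels have distinct colors and a common length, and that the memory of the constraint does not exceed this length. For this case we give a decidable necessary and sufficient condition, in terms of exact covers by residue classes. It extends a theorem of Han, Marcus and Wu from spoke graphs to all graphs, and it leads to a counterexample to their conjecture.
\end{abstract}

\section{Introduction}
Fluorescent labels make it possible to read a DNA molecule without sequencing it. Each label binds to a short pattern, and an image shows where it has bound. Hanania \emph{et al.}~\cite{hanania} modeled this process as a map that replaces each position of a sequence by the color of the label starting there, or by zero if there is none. The labeling capacity is the growth rate of the number of outputs. Hofmeister \emph{et al.}~\cite{hofmeister} studied how many labels are needed for full capacity.

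Wu, Cao, Liu and Bai~\cite{wu} identified the labeling capacity with a zero-error capacity and determined it for every single label. Their capacity-achieving code uses one input block for each possible distance between consecutive occurrences of the label. They proposed extending the construction to sequences that must obey constraints, such as limits on run lengths and GC-content.

Constraints are usually specified by forbidden words, and one would like to specify the code in the same way. We call a zero-error code with such a description a \emph{finite-type code}. For example, the concatenations of the blocks $\mathrm{CG}$ and $\mathrm{A}$ form a finite-type code for the label $\mathrm{CG}$. This code produces every output exactly once, so it achieves capacity.

The existence of such codes is an older problem in symbolic dynamics, where a deterministic channel is called a factor code. Marcus, Petersen and Williams~\cite{mpw} showed that capacity is always achieved by a sofic code, that is, by a code described by a finite automaton. They also found a channel for which no finite-type code achieves it. MacDonald~\cite{macdonald} showed that finite-type codes approach capacity under every mixing constraint. Salo and T\"orm\"a~\cite{salo} showed that one can decide whether a channel has a sliding-block right inverse.

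The closest earlier work is by Han, Marcus and Wu~\cite{hmw}. They asked for checkable necessary and sufficient conditions for a finite-type code to achieve capacity, which is their property~P2. Their factor codes with an unambiguous symbol are single-label channels with constrained inputs, and they solved the problem when the constraint is a \emph{spoke graph}. A capacity-achieving finite-type code always yields a capacity-achieving Markov input. They conjectured the converse for spoke graphs.

In this paper, we show that no checkable condition exists in general (Theorem~\ref{thm:main}). The problem is undecidable for any one fixed label over at least four letters, as the constraint varies. It is also undecidable without any constraint, for sets of equal-length DNA labels that share one color. In all our instances a Markov input achieves capacity. The difficulty therefore belongs to zero-error coding, and persists when the probabilistic version of the problem is known to have a solution.

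We then solve the problem for labels with distinct colors and a common length $\ell$, under any constraint of memory at most $\ell$ (Theorem~\ref{thm:crit}). As consequences, run-length limits of at most $\ell$ never obstruct a single DNA label, and the conjecture of Han, Marcus and Wu is false.

The idea behind Theorem~\ref{thm:main} is that a finite-type code forgets its past during a long periodic stretch of the input. Two inputs with the same output can forget at different places. One may remember only a word $gu$, and the other only an overlapping word $uh$. The code must contain exactly one of the two inputs, so it has to define a set of words that is invariant under $gu\leftrightarrow uh$. Rules of this form simulate Turing machines, as Post showed~\cite{post43,post47}.

\section{Definitions and Preliminaries}
Logarithms are to base $2$, and $|w|$ is the length of a word $w$. A \emph{shift of finite type} (SFT) of \emph{memory} $k$ is the set of bi-infinite sequences that avoid a list of words of length at most $k+1$. The \emph{words of} a shift $Z$ are those occurring in its sequences. Their exponential growth rate is the entropy $h(Z)$. If $Z$ has memory $k$, if $uv$ and $vw$ are words of $Z$, and if $|v|\ge k$, then $uvw$ is a word of $Z$. We use~\cite{lm} for standard facts. Table~\ref{tab} lists the lemmas.

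\begin{table}[!t]
\centering
\caption{Roles of the lemmas.}\label{tab}
\begin{tabular}{|c|l|}
\hline
Lemma~\ref{lem:onto} & A finite-type code achieves capacity exactly when it produces every output.\\\hline
Lemma~\ref{lem:recipe} & A locally recognizable choice of inputs gives such a code.\\\hline
Lemma~\ref{lem:markov} & A process with locally factorizing probabilities is Markov.\\\hline
Lemma~\ref{lem:choi} & Some exact double cover of the integers contains no exact cover.\\\hline
Lemma~\ref{lem:queue} & Rules $gu\leftrightarrow uh$ simulate a Turing machine.\\\hline
Lemma~\ref{lem:network} & Finite-type codes for a network correspond to selections of routes.\\\hline
Lemma~\ref{lem:readers} & The existence of a selection is undecidable.\\\hline
Lemma~\ref{lem:promise} & It stays undecidable when a fractional selection exists.\\\hline
\end{tabular}
\end{table}

\subsection{DNA Labeling under Constraints}
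\begin{defn}
A \emph{constraint} is an irreducible SFT $X$ over a finite alphabet $\mathcal X$. A \emph{channel} is a sliding-block map $\pi$ on $X$. Its set of outputs is $Y=\pi(X)$, and its \emph{capacity} is $h(Y)$.

For a \emph{labeling channel} we are given distinct words of a common length $\ell$, called \emph{labels}, each with a positive integer as its \emph{color}. The output $\pi(x)_i$ is the color of the label $x_i\cdots x_{i+\ell-1}$ if this word is a label, and is $0$ otherwise.
\end{defn}

For $X=\mathcal X^{\mathbb Z}$ and distinct colors, $h(Y)$ is the labeling capacity of~\cite{hanania,wu}. Labels that share a color model probes carrying the same dye.

\subsection{Finite-Type Codes}
\begin{defn}
A \emph{finite-type code} is an SFT $Z\subseteq X$ in which any two sequences that differ in a finite nonempty set of positions have different outputs. It \emph{achieves capacity} if $h(Z)=h(Y)$.
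\end{defn}

Let $k$ be at least the memory of $Z$ and the window length of $\pi$. Two words of $Z$ with the same length, the same first $k$ letters and the same last $k$ letters can be extended by common tails. If they are distinct, their outputs therefore differ. Such words form a zero-error code in the sense of~\cite{wu}.

\begin{lemma}\label{lem:onto}
A finite-type code $Z$ achieves capacity if and only if $\pi(Z)=Y$. In that case it contains an irreducible finite-type code that achieves capacity. Such a code exists if and only if $\pi$ is finite-to-one and onto $Y$ on some SFT contained in $X$.
\end{lemma}
\begin{IEEEproof}
The preceding observation gives $h(Z)=h(\pi(Z))$. A proper subshift of the irreducible sofic shift $Y$ has smaller entropy, and every SFT has an irreducible component of full entropy~\cite[Sec.~4.4]{lm}. Finally, an irreducible SFT is a code if and only if $\pi$ is finite-to-one on it~\cite[Thm.~8.1.16]{lm}.
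\end{IEEEproof}

All our codes come from the following construction. Fix a finite nonempty set of words of $Y$, called \emph{markers}. An output is \emph{recurrent} if markers occur in it infinitely often in both directions. An input is recurrent if its output is.

\begin{lemma}\label{lem:recipe}
Let $\mathcal C\subseteq X$ be a shift-invariant set of recurrent inputs that contains exactly one input for each recurrent output. Let $K$ exceed the memory of $X$, and let $Z$ be the SFT whose allowed words of length $K$ are those occurring in $\mathcal C$. If every recurrent sequence of $Z$ lies in $\mathcal C$, then $Z$ is a finite-type code that achieves capacity.
\end{lemma}
\begin{IEEEproof}
The set $\pi(Z)$ is closed and contains the recurrent outputs, which are dense in $Y$. Thus $\pi(Z)=Y$. Suppose that two sequences of $Z$ differ in a finite nonempty set and have the same output. Far from this set, replace their common tails by tails of members of $\mathcal C$, gluing along words of length $K$. This gives two distinct recurrent sequences of $Z$ with the same output, a contradiction.
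\end{IEEEproof}

\subsection{Markov Inputs}
A \emph{Markov input} is a stationary Markov process of finite order whose sequences lie in $X$. It \emph{achieves capacity} if its output has entropy rate $h(Y)$.

\begin{lemma}\label{lem:markov}
Let $\mu$ be a stationary process in which a word $r$ almost surely occurs infinitely often in both directions, and let $k\ge|r|$. Suppose that the probability of every word beginning and ending with $r$ is a constant times a product of factors, one for each position. Suppose also that each factor depends only on the letter at its position and the at most $k$ preceding letters of the word. Then $\mu$ is Markov of order $k$.
\end{lemma}
\begin{IEEEproof}
Let $u$ begin with $r$, with $|u|\ge k$. Sum over all continuations of $u$ up to the first occurrence of $r$ that ends beyond $u$. This expresses $\mu(u)$ as the product of the factors along $u$, times a function of the last $k$ letters of $u$. Hence $\mu(ua)/\mu(u)$ depends only on those letters and on the letter $a$. Since $u$ may start arbitrarily far in the past, the claim follows.
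\end{IEEEproof}

\subsection{An Exact Double Cover}
Write $a(d)$ for the residue class of $a$ modulo $d$. The following example is due to Choi; see~\cite[Sec.~F14]{guy}.

\begin{lemma}\label{lem:choi}
The nineteen classes
\[
1(2);\quad 0(3);\quad 2(6);\quad 0,4,6,8\,(10);\quad 1,2,4,7,10,13\,(15);\quad 5,11,12,22,23,29\,(30)
\]
cover every integer exactly twice. No subfamily covers every sufficiently large integer exactly once.
\end{lemma}
\begin{IEEEproof}
The first claim is checked on the residues modulo $30$. In the cyclic list $1(2),0(3),0(10),2(6),2(15)$, consecutive classes share the residues $3,0,20,2,17$ modulo $30$, respectively. An exact subcover would contain exactly one of each two consecutive classes. This is impossible on a cycle of length five.
\end{IEEEproof}

\section{Undecidability of Finite-Type Capacity Achievement}
Recall that the $(d,k)$ run-length-limited (RLL) shift consists of the binary sequences whose runs of zeros between consecutive ones have lengths from $d$ to $k$, with no longer run of zeros.

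\begin{theorem}\label{thm:main}
In each of the following two classes of labeling channels, no algorithm decides whether a finite-type code achieves capacity.
\begin{enumerate}[(a)]
\item An alphabet with at least four letters and a single label $\bm\alpha$ are fixed arbitrarily. The instance is a constraint $X$. It is promised that $Y$ is a $(d,k)$-RLL shift and that a Markov input with support $X$ achieves capacity.
\item The input is an unconstrained sequence over $\{\mathrm{A,C,G,T}\}$. The instance is a set of labels of equal length, all of color $1$. It is promised that $Y=\{0,1\}^{\mathbb Z}$, so that the capacity is $1$, and that a Markov input achieves capacity.
\end{enumerate}
\end{theorem}

Consider deterministic Turing machines started on a blank tape. No algorithm that always halts can answer yes for all machines that accept and no for all machines that reject~\cite{rogers}. From a machine we will compute a channel in each class. A finite-type code will achieve its capacity if the machine accepts, and none will if the machine rejects.

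\subsection{Rules That Simulate a Machine}
The next lemma is a form of Post's constructions~\cite{post43,post47}.

\begin{lemma}\label{lem:queue}
From a machine one can compute an alphabet $\Gamma$, a letter $\dagger\in\Gamma$, a word $s$, and pairs of words $(g_i,h_i)$, $1\le i\le I$, with the following properties. Let $R$ be the class of $s$ under the equivalence relation generated by $g_iu\sim uh_i$, $u\in\Gamma^*$.
\begin{enumerate}[(1)]
\item Every word of $R$ is longer than all $g_i$ and $h_i$.
\item If the machine accepts, then $R$ is finite and none of its words contains $\dagger$.
\item If the machine rejects, then some word of $R$ contains $\dagger$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write a configuration as ${\vdash}{\vdash}{\vdash}\,u\,q\,v\,{\dashv}$, where $q$ is the state and $u,v$ are tape words. Let $s={\vdash}{\vdash}{\vdash}\,q_0\,{\dashv}$ be the initial configuration, $\dagger$ the rejecting state, and $\square$ the blank. Moves are described by rewriting rules of the forms
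\[
qa\to bq',\qquad cqa\to q'cb,\qquad {\vdash}qa\to{\vdash}q'\square b,\qquad q{\dashv}\to q\square{\dashv}.
\]
At most one rule applies to a configuration, and none applies in a halting state. Take these rules as the pairs $(g_i,h_i)$, together with $(\gamma,\gamma)$ for every letter $\gamma$.

The pairs $(\gamma,\gamma)$ rotate a word. No side of a rule contains ${\dashv}{\vdash}$, and applying a rule in either direction to a configuration gives a configuration. Hence $R$ consists of the rotations of the configurations joined to $s$ by forward and backward moves. These have length at least five, which proves (1). Statement (3) is immediate.

If the machine accepts in configuration $z$, then by determinism every configuration joined to $s$ leads to $z$. It is therefore not rejecting. Since no move shortens a configuration, its length is at most $|z|$. This proves (2).
\end{IEEEproof}

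\subsection{Networks and Their Channels}
\begin{defn}
A \emph{network} over an alphabet $\Sigma$ is a finite directed multigraph with a distinguished node $o$ and a nonempty regular language $L_e$ on every arc $e$. For arcs entering $o$ we require $L_e\subseteq\Sigma^*\#$, where $\#$ is a new letter. For the other arcs we require $L_e\subseteq\Sigma^+$.

A \emph{route} of a word $w\in\Sigma^*\#$ is a walk from $o$ to $o$, together with a factorization of $w$ into words from the languages of its successive arcs. We require that every such $w$ has a route, and that every node and arc lies on some route.

A \emph{selection} is a choice of subsets $J_e\subseteq L_e$ such that every $w\in\Sigma^*\#$ has exactly one route using only chosen words. It is \emph{regular} if every $J_e$ is regular. A \emph{fractional selection} assigns a positive weight to each arc so that the routes of every $w$ have total weight $1$. The weight of a route is the product of the weights of its arcs.
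\end{defn}

We turn a network into a graph $G$ whose edges have outputs in $\Sigma\cup\{\#,0\}$, where $0$ is another new letter. The \emph{skeleton} of a word is obtained by deleting its zeros.

For an arc $e$ from $x$ to $x'$, let $\widetilde L_e$ consist of the words that begin and end with a nonzero letter and have skeleton in $L_e$. Take a deterministic automaton for $\widetilde L_e$. Give it a fresh initial state with no incoming edges and a fresh final state with no outgoing edges, by copying transitions. Delete useless states, and identify the two fresh states with $x$ and $x'$. Each word of $\widetilde L_e$ is then the output of exactly one path through this automaton. Now replace each of its edges by two parallel edges, \emph{tagged} $0$ and $1$. A path from $x$ to $x'$ through the resulting automaton is a \emph{passage} of $e$.

Finally, add at each node $x$ a single untagged loop $0_x$ with output $0$. This loop is the only edge with output $0$ that leaves $x$. Every edge with output $\#$ enters $o$.

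A \emph{round} is a path from $o$ whose last edge, and no other, has output $\#$. The rounds with a given output correspond bijectively to the routes of its skeleton, together with a choice of tags. The graph $G$ is strongly connected. Its output map is a channel from the bi-infinite paths of $G$ onto the full shift over $\Sigma\cup\{\#,0\}$.

The tags let a code carry any finite amount of information along a passage. At a node, a long run of zeros erases this information. The use of one extra bit per letter to make a regular language locally testable is due to Crespi Reghizzi and San Pietro~\cite{crespi}.

\begin{lemma}\label{lem:network}
\begin{enumerate}[(1)]
\item If a finite-type code achieves the capacity of $G$, then the network has a selection.
\item If the network has a regular selection, then a finite-type code achieves the capacity of $G$.
\item If the network has a fractional selection, then the edges of $G$ have positive weights such that the rounds with any given output have total weight $1$.
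\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(1) Let $Z$ be such a code, with memory at most $N\ge1$. For an arc $e$ from $x$ to $x'$, put $v=v_1\cdots v_j\in L_e$ into $J_e$ if some passage $p$ of $e$ has output $v_10^Nv_2\cdots0^Nv_j$ and $0_x^N\,p\,0_{x'}^N$ is a word of $Z$.

Let $w=w_1\cdots w_n\in\Sigma^*\#$. By Lemma~\ref{lem:onto}, some word of $Z$ has output $\#0^Nw_10^N\cdots w_n0^N$. After its first edge it is at $o$. It then consists of passages, each preceded and followed by $N$ loops at a node. Hence $w$ has a chosen route.

Conversely, the passages of a chosen route can be glued along the words $0_x^N$ into a word of $Z$. This word begins and ends with $0_o^N$ and has output $0^Nw_10^N\cdots w_n0^N$. Two chosen routes would give two distinct such words, which is impossible in a code.

(2) For each arc $e$ take a deterministic automaton, with states among $1,\dots,Q$, that recognizes the words of $\widetilde L_e$ with skeleton in $J_e$. Encode the state $q$ by the block
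\[
11\,0^q\,1\,0^{Q+1-q},
\]
of length $m=Q+4$. In a concatenation of blocks, $11$ occurs only at the starts of blocks. Cut a passage into segments of $m$ edges, the last possibly shorter. Its tags are \emph{correct} if each segment carries the block of the state at the start of that segment, truncated if necessary. A passage is \emph{good} if its tags are correct and its skeleton lies in $J_e$. A round is good if all its passages are good. Each possible output of a round belongs to exactly one good round.

We claim the following locality property.
\begin{quote}
$(*)$ A round is good if each of its edges, together with the $2m$ preceding edges of the round, occurs in a good round. For an edge with fewer than $2m$ predecessors, we require the whole prefix to be a prefix of a good round.
\end{quote}
Suppose that the tags of a passage are correct before a given edge. The preceding $2m$ edges either show the start of the passage or contain a complete block of it. In both cases they determine the position in the current segment, the state at the start of this segment, and the current state. They determine these data in the same way in any good round containing them. So the next tag is correct. At the last edge of the passage, the same comparison shows that the automaton accepts. This proves $(*)$.

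Apply Lemma~\ref{lem:recipe} with the marker $\#$, with $K=2m+1$, and with $\mathcal C$ the set of bi-infinite concatenations of good rounds. Its hypothesis holds by $(*)$.

(3) Give the loops $0_x$ weight $1$ and the tagged edges weight $1/2$. Then multiply the weight of each edge that ends a passage of $e$ by the weight of $e$.
\end{IEEEproof}

\subsection{The Reduction}
\begin{lemma}\label{lem:readers}
From a machine one can compute a network $\mathcal N_1$ in which every word has one or two routes. If the machine accepts, $\mathcal N_1$ has a regular selection. If it rejects, $\mathcal N_1$ has no selection.
\end{lemma}
\begin{IEEEproof}
Use the data of Lemma~\ref{lem:queue}, and let $g_0$ and $h_0$ be empty. Introduce \emph{readers} $P_0,\dots,P_I,N_0,N_1$. A \emph{test} is either a singleton $\{A\}$, where $A$ is a reader, or a pair $\{P_i,N_j\}$. The alphabet $\Sigma_1$ consists of $\Gamma$ and one letter for each test.

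For a test $\kappa$ and a reader $A\in\kappa$, define two words $\lambda(\kappa,A)$ and $\rho(\kappa,A)$. Both are the single letter $\kappa$, except that
\[
\rho(\kappa,P_i)=h_i\,\kappa,\qquad \lambda(\kappa,N_1)=\kappa\,g_i\qquad\text{when }\kappa=\{P_i,N_1\}.
\]
Each reader $A$ has two nodes $A^-$ and $A^+$, and an arc $A^-\to A^+$ with language $\Gamma^+$. For each test $\kappa\ni A$, it has an \emph{entry arc} $o\to A^-$ with language $\{\lambda(\kappa,A)\}$ and an \emph{exit arc} $A^+\to o$ with language $\{\rho(\kappa,A)\#\}$.

The words with a route through $A$ are thus
\begin{equation}\label{eq:view}
\lambda(\kappa,A)\;v\;\rho(\kappa',A)\,\#,\qquad A\in\kappa\cap\kappa',\quad v\in\Gamma^+.
\end{equation}
This route is unique, and we call $v$ the \emph{view} of $A$. Two kinds of words will be special.
\begin{itemize}
\item A \emph{double word} has routes through two different readers. Both readers then belong to $\kappa\cap\kappa'$, so $\kappa=\kappa'$ is the pair formed by them. No third reader has a route.
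\item A \emph{calibration word} is a word \eqref{eq:view} with $\kappa=\{A\}$ or $\kappa'=\{A\}$, and with a prescribed view. If $A$ is some $P_i$, the view must be $s$. If $A$ is some $N_j$, the view must contain $\dagger$. No other reader has a route for such a word.
\end{itemize}
Add a \emph{default arc} $o\to o$ whose language consists of all words of $\Sigma_1^*\#$ that are neither double words nor calibration words. This language is regular. Every word now has one or two routes.

\emph{The machine accepts.} Choose all words on the entry and exit arcs. Choose the views in $R$ for each $P_i$, and the views outside $R$ for each $N_j$. These sets are regular because $R$ is finite. The route of each calibration word is chosen, by Lemma~\ref{lem:queue}(2).

Consider a double word for the test $\{P_i,N_j\}$, and let $v$ and $v'$ be the views of $P_i$ and $N_j$. If $j=0$, then $v=v'$. If $j=1$, then $vh_i=g_iv'$. In the latter case, if either view lies in $R$, Lemma~\ref{lem:queue}(1) gives $v=g_iu$ and $v'=uh_i$ for some $u$. So in both cases $v\in R$ if and only if $v'\in R$, and exactly one of the two routes is chosen.

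On the default arc, choose the words that have no chosen route through a reader. This completes a regular selection.

\emph{The machine rejects.} Suppose that there is a selection, and let $J_A\subseteq\Gamma^+$ be the set of views chosen for $A$. A calibration word has only one route, which must be chosen. Hence all entry and exit words are chosen, $s\in J_{P_i}$ for all $i$, and every word containing $\dagger$ lies in $J_{N_0}$.

The double words of the tests $\{P_i,N_0\}$ show that every $J_{P_i}$ is the complement of $J_{N_0}$. Call this common set $J$. The double words of $\{P_0,N_1\}$ show that $J_{N_1}$ is the complement of $J$. Finally, for $\kappa=\{P_i,N_1\}$ and $u\in\Gamma^+$, the double word $\kappa\,g_i\,u\,h_i\,\kappa\,\#$ gives
\[
g_iu\in J\iff uh_i\notin J_{N_1}\iff uh_i\in J.
\]
By Lemma~\ref{lem:queue}(1), every step between words of $R$ has nonempty $u$. Since $s\in J$, we obtain $R\subseteq J$. But $R$ has a word containing $\dagger$, and this word lies in $J_{N_0}$, a contradiction.
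\end{IEEEproof}

We now add a branch that can always be used fractionally, but is useless to a selection.

\begin{lemma}\label{lem:promise}
From a machine one can compute a network $\mathcal N_2$ that has a fractional selection. If the machine accepts, $\mathcal N_2$ has a regular selection. If it rejects, $\mathcal N_2$ has no selection.
\end{lemma}
\begin{IEEEproof}
Add letters $\$$ and $c$ to $\Sigma_1$, and add nodes $x_1$ and $x_2$ to $\mathcal N_1$. Redirect every arc that entered $o$ to $x_1$, replacing $\#$ by $\$$ in its language. Then add the following.
\begin{itemize}
\item An arc $x_1\to o$ with language $c^+\#$.
\item For $j=1,2$, an arc $o\to x_2$ with the regular language $\{w\$: w\#\text{ has exactly }j\text{ routes in }\mathcal N_1\}$.
\item For each class $a(d)$ of Lemma~\ref{lem:choi}, represented with $1\le a\le d$, a node $z$ and arcs $x_2\to z$, $z\to z$ and $z\to o$. Their languages are $\{c^a\}$, $\{c^d\}$ and $\{\#\}$, respectively.
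\item An arc $o\to o$ carrying all words that are not of the form $w\$c^n\#$ with $w\in\Sigma_1^*$ and $n\ge1$.
\end{itemize}

Give weight $1/3$ to the arcs entering $x_1$, weight $1-j/3$ to the $j$th arc $o\to x_2$, weight $1/2$ to the arcs leaving $x_2$, and weight $1$ to the rest. If $w\#$ has $j$ routes in $\mathcal N_1$, then the routes of $w\$c^n\#$ have total weight
\[
\frac j3+\Bigl(1-\frac j3\Bigr)\cdot2\cdot\frac12=1.
\]
All other words have one route, of weight $1$. This is a fractional selection.

A regular selection of $\mathcal N_1$ extends to $\mathcal N_2$. Choose every word on the arc $x_1\to o$ and on the new arc $o\to o$, and nothing on the branch through $x_2$.

Conversely, take a selection of $\mathcal N_2$. Let $\chi(n)\in\{0,1,2\}$ count the chosen ways to read $c^n\#$ from $x_2$ to $o$. For large $n$, it counts the classes containing $n$ whose three arcs are all chosen. By Lemma~\ref{lem:choi}, $\chi(n)\ne1$ for some $n\geq1$. Fix this $n$. Every word $w\$c^n\#$ has an even number of chosen routes through $x_2$. It therefore has none through $x_2$ and exactly one through $x_1$. So the selection restricts to a selection of $\mathcal N_1$, and Lemma~\ref{lem:readers} applies.
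\end{IEEEproof}

It remains to realize the channel of $\mathcal N_2$ by labels.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the graph of $\mathcal N_2$. Number its output letters $1,\dots,D$, and let $j(e)$ be the number of the output of the edge $e$. Let $\omega$ be the edge weights from Lemma~\ref{lem:network}(3). By Lemmas~\ref{lem:network} and~\ref{lem:promise}, a finite-type code achieves the capacity of $G$ if the machine accepts, and none does if it rejects.

\emph{Part (a).} Let $\ell=|\bm\alpha|$. Choose two \emph{filler} letters that differ from the first and last letters of $\bm\alpha$. Choose $T\ge\ell$ with $2^T$ at least the number of edges. Give each edge $e$ a filler word $f(e)$ of length $T+j(e)$, whose first $T$ letters identify $e$. Let $X$ consist of all concatenations of the blocks $\bm\alpha f(e)$ along bi-infinite paths of $G$.

An occurrence of $\bm\alpha$ cannot begin or end in a filler word, and it is too short to cross one. Thus $\bm\alpha$ occurs exactly at the starts of blocks. It follows that $X$ is an irreducible SFT, with a computable list of forbidden words. The output records the block lengths $\ell+T+j(e)$. These range freely over $D$ consecutive values, so $Y$ is the $(\ell+T,\ \ell+T+D-1)$-RLL shift.

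Blocks can be parsed locally and have bounded length. Hence the SFTs contained in $X$ correspond to the SFTs of paths of $G$. Two paths have the same output exactly when their block sequences, aligned at a block start, have the same output. The correspondence therefore preserves being a code and producing every output. So a finite-type code achieves capacity for $X$ if and only if one does for $G$.

To verify the promise, let $\xi>0$ satisfy $\sum_{j=1}^D\xi^{\ell+T+j}=1$. The capacity is $-\log\xi$. Draw rounds independently, giving a round the probability
\[
\prod_e\omega(e)\,\xi^{\ell+T+j(e)},
\]
where the product runs over its edges. By Lemma~\ref{lem:network}(3), this is a probability distribution under which the output letters of $G$ are independent, with $j$ having probability $\xi^{\ell+T+j}$. Take the stationary version of the resulting sequence of blocks. Its support is $X$, and its output has entropy rate $-\log\xi$. It is Markov by Lemma~\ref{lem:markov}, applied to $r=\bm\alpha f(e_0)\bm\alpha$ for an edge $e_0$ with output $\#$.

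\emph{Part (b).} Identify the four letters with pairs consisting of a \emph{visible} bit and a \emph{hidden} bit. Choose $L\ge D+4$ with $2^{L-1}$ at least the number of edges. Give the edges distinct binary \emph{names} of length $L$, each ending in $1$. Define \emph{tokens}
\[
E(j)=11\,0^j\,1\,0^{L-3-j},\qquad 1\le j\le D.
\]
Occurrences of tokens in a binary sequence never overlap. A concatenation of tokens contains neither $111$ nor $0^L$.

Call an occurrence of $E(j)$ on the visible track \emph{faulty} in either of two cases:
\begin{itemize}
\item its hidden bits are not the name of an edge $e$ with $j(e)=j$;
\item it is immediately followed by another token, and their hidden bits are not the names of consecutive edges.
\end{itemize}
The channel outputs the visible track, except that it changes the third bit of every faulty token from $0$ to $1$. Each output bit depends on a window of length $2L$. Up to a shift, this is the labeling channel whose labels are the windows with output $1$.

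Each change creates $111$ in the output. Thus, if the output is a bi-infinite concatenation of tokens, then it equals the visible track and the hidden track names a path of $G$ with the corresponding outputs.

A \emph{run} is a maximal sequence of adjacent tokens on the visible track. We define an input process as follows. The visible bits are independent and uniform, and the hidden bits are $0$ outside runs. For each run, spelling a word $w$, independently choose a concatenation of rounds with output $w\#$, with probability equal to its weight. Write the names of all its edges except the last on the hidden track.

No token of this process is faulty, so its output is uniform. Hence $Y=\{0,1\}^{\mathbb Z}$ and the process achieves capacity. Let $r$ consist of $L$ letters with both bits $0$. Since names end in $1$, no token overlaps an occurrence of $r$. The probability of a word beginning and ending with $r$ is then a constant times a product of local factors. These are $1/2$ for each position, $\omega(e)$ for each named edge, and, at the end of each run, the total weight of the edges with output $\#$ leaving the last vertex. Local factors $0$ exclude the inadmissible words. By Lemma~\ref{lem:markov}, the process is Markov.

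Suppose that a finite-type code $Z$ achieves capacity. Consider the paths of $G$ whose encodings by tokens and names lie in $Z$. They form a finite-type code for $G$. This code produces every output of $G$, because $Z$ produces every concatenation of tokens. So the machine does not reject.

Suppose that the machine accepts. Use the good rounds from the proof of Lemma~\ref{lem:network}(2), and the marker $0^L$. For each visible track in which $0^L$ occurs infinitely often in both directions, all runs are finite. Define the hidden track as above, but use the unique concatenation of good rounds with output $w\#$. Let $\mathcal C$ be the set of these inputs, and form $Z$ as in Lemma~\ref{lem:recipe} with $K=(2m+4)L$.

A sequence of $Z$ has no faulty token, and its hidden bits vanish outside runs. If it is recurrent, its runs are finite. Each run names a path from $o$. The window at the end of the run occurs in $\mathcal C$, and so supplies a final edge with output $\#$. By $(*)$, the completed path is a concatenation of good rounds. The sequence therefore lies in $\mathcal C$, and Lemma~\ref{lem:recipe} shows that $Z$ achieves capacity.

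In both parts, a decision algorithm would separate the accepting machines from the rejecting ones.
\end{IEEEproof}

\begin{corollary}
In each class of Theorem~\ref{thm:main}, no computable function of the instance bounds the least memory of a capacity-achieving finite-type code, over the instances that have one.
\end{corollary}
\begin{IEEEproof}
There are finitely many SFTs of a given memory. For each of them, finite-automaton constructions decide whether it is a code contained in $X$ that produces every output. A computable bound would thus give a decision algorithm.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:onto}, part (b) says that property P2 of~\cite{hmw} is undecidable already for factor codes from the full $4$-shift onto the full $2$-shift.
\end{remark}

\section{A Criterion for Constraints of Short Memory}
In this section the labels have a common length $\ell$ and distinct colors, and $X$ has memory at most $\ell$. We discard labels that do not occur in $X$, and assume that at least one remains.

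Let $H$ be the strongly connected graph whose vertices and edges are the words of $X$ of lengths $\ell$ and $\ell+1$. Inputs are bi-infinite paths of $H$, and each label is a single vertex. Every strongly connected graph with marked vertices arises in this way, with $\ell=1$. Let $H^\circ$ be obtained by deleting the labels.

\begin{defn}
A \emph{return} from a label $\bm\alpha$ to a label $\bm\beta$ is a path of positive length from $\bm\alpha$ to $\bm\beta$ whose interior vertices lie in $H^\circ$. A strong component of $H^\circ$ that contains a cycle is \emph{thin} if it is a simple cycle, and \emph{thick} otherwise. Let $S(\bm\alpha,\bm\beta)$ be the set of lengths of returns, and $S^+(\bm\alpha,\bm\beta)$ the set of lengths of those that meet a thick component.

Write the thin components as closed walks $c_i$ of lengths $d_i$, based at vertices $v_i$. Let $\mathcal I_i(\bm\alpha)\subseteq\mathbb Z/d_i\mathbb Z$ be the set of residues of the lengths of paths from $\bm\alpha$ to $v_i$ with interior in $H^\circ$. Define $\mathcal O_i(\bm\beta)$ in the same way for paths from $v_i$ to $\bm\beta$.
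\end{defn}

\begin{theorem}\label{thm:crit}
Under the assumptions of this section, a finite-type code achieves capacity if and only if there are subsets $A_i(\bm\alpha)\subseteq\mathcal I_i(\bm\alpha)$ and $B_i(\bm\beta)\subseteq\mathcal O_i(\bm\beta)$ with the following property. For all labels $\bm\alpha,\bm\beta$ and all sufficiently large $n$, the number
\[
N_{\bm\alpha\bm\beta}(n)=\bigl|\{(i,a,b): a\in A_i(\bm\alpha),\ b\in B_i(\bm\beta),\ a+b\equiv n \pmod{d_i}\}\bigr|
\]
is at most $1$, and equals $1$ whenever $n\in S(\bm\alpha,\bm\beta)\setminus S^+(\bm\alpha,\bm\beta)$.

This condition is decidable. When it holds, the code can be chosen so that the output determines the input between any two occurrences of labels.
\end{theorem}
\begin{IEEEproof}
The sets $S$ and $S^+$ are length sets of regular languages, so they are eventually periodic with computable periods and thresholds. There are finitely many choices of subsets. Hence the condition is decidable.

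\emph{Sufficiency.} Let $\Delta$ be a common multiple of these periods and of all positive integers up to the number of vertices of $H$. We construct a finite list of primitive closed walks $c$, each with finitely many \emph{entries} $p$ and \emph{exits} $p'$.

For a thin cycle $c_i$, take one path from $\bm\alpha$ to $v_i$ for each residue in $A_i(\bm\alpha)$. Take one path from $v_i$ to $\bm\beta$ for each residue in $B_i(\bm\beta)$. All these paths have interior in $H^\circ$.

Next consider each triple $(\bm\alpha,\bm\beta,\rho)$ such that all large $n\equiv\rho\pmod\Delta$ lie in $S^+(\bm\alpha,\bm\beta)$ and have $N_{\bm\alpha\bm\beta}(n)=0$. Take a return $pp''$ of length congruent to $\rho$, split at a vertex $v$ of a thick component. This component contains a simple cycle $z_1$ at $v$, and a different closed walk $z_2$ that visits $v$ only at its ends. The walk $c=z_1^{j\Delta}z_2^{\Delta}$ is primitive, and its length is a multiple of $\Delta$. Choose $j\geq1$ so that different triples get walks of different lengths. Give $c$ the single entry $p$ and the exits
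\[
z_1^{u\Delta/|z_1|}\,p'',\qquad 0\le u<|c|/\Delta.
\]

There is now an $n_0$ such that each $n\in S(\bm\alpha,\bm\beta)$ with $n>n_0$ is the length of exactly one return $pc^tp'$ from $\bm\alpha$ to $\bm\beta$ built from the list. Select these returns. For each $n\in S(\bm\alpha,\bm\beta)$ with $n\le n_0$, select one return arbitrarily. Let $\mathcal C$ be the set of bi-infinite concatenations of selected returns, and use the colors as markers.

Let $\Lambda$ bound $n_0$ and the lengths of all listed walks, entries and exits. Form $Z$ as in Lemma~\ref{lem:recipe}, using windows of $10\Lambda$ edges. We show that every return in $Z$ is selected. This is clear for a return that fits in one window.

For a longer return, consider each of its windows with $\Lambda$ edges removed from both ends. What remains is part of $c^\infty$ for some listed $c$. Consecutive trimmed windows overlap in more than $2\Lambda$ edges. The listed walks are primitive, and no two are rotations of each other. By the Fine--Wilf theorem~\cite{finewilf}, all these windows therefore follow the same walk $c$ in the same phase. The first window begins with an entry of $c$, and the last ends with an exit of $c$. So the return has the form $pc^tp'$ and is selected. Lemma~\ref{lem:recipe} now gives a code with the stated property.

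\emph{Necessity.} By Lemma~\ref{lem:onto}, take an irreducible code $Z$ with $\pi(Z)=Y$. Regard it as a set of vertex sequences of $H$, with memory at most $k\geq1$. We use the theory of magic words~\cite[Sec.~9.1]{lm}. It provides a word $m$ of $Y$, a marked interval of length $k$ in $m$, and a set $\mathcal D$ of words of $Z$ of length $k$, with two properties.
\begin{itemize}
\item Every preimage of $m$ in $Z$ shows a member of $\mathcal D$ on the marked interval.
\item An output that contains every word of $Y$ infinitely often in both directions has exactly $|\mathcal D|$ preimages in $Z$. No two of them agree on any interval of length $k$.
\end{itemize}

Fix $\sigma\in\mathcal D$, and let $mym$ be a word of $Y$. We claim that exactly one word of $Z$ runs from $\sigma$ on the first marked interval to a member of $\mathcal D$ on the second, with the prescribed outputs. To see this, extend $mym$ to an output as in the second property. Its preimages show every member of $\mathcal D$ on both marked intervals, which proves existence. Any word as in the claim can be glued to tails of these preimages. The result is a preimage through $\sigma$, and there is only one such preimage. This proves the claim.

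For each label $\bm\alpha$, fix a word $y_{\bm\alpha}$ of $Y$ that begins with $m$ and ends, after $m$, with the color of $\bm\alpha$. Similarly, fix $y'_{\bm\beta}$ beginning with the color of $\bm\beta$ and ending with $m$. Since labels are single vertices, $y_{\bm\alpha}0^{n-1}y'_{\bm\beta}$ is a word of $Y$ exactly when $n\in S(\bm\alpha,\bm\beta)$. The claim applies to these words.

Consider a thin cycle with $c_i^\infty\in Z$. A \emph{left piece} for $(i,\bm\alpha)$ is a word of $Z$ that starts with $\sigma$ and follows the outputs of $y_{\bm\alpha}$ from the marked interval up to the final visit to $\bm\alpha$. It then stays in $H^\circ$, and ends with $k$ laps of $c_i$ immediately after its first visit to $v_i$ in this stretch. Its \emph{residue} is the number of steps from $\bm\alpha$ to that visit, modulo $d_i$. Define \emph{right pieces} for $(i,\bm\beta)$ symmetrically, allowing them to end in any member of $\mathcal D$. A left piece and a right piece for the same cycle can be glued along their $k$ laps, with any number of extra laps inserted.

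If $c_i^\infty\notin Z$, or if $c_i$ has no left pieces or no right pieces at all, let all its sets $A_i,B_i$ be empty. Otherwise, let $A_i(\bm\alpha)$ and $B_i(\bm\beta)$ be the sets of residues of its pieces. Two left pieces for $(i,\bm\alpha)$ cannot have the same residue. Indeed, gluing them to a common right piece would give two words for the same large $n$, contrary to the claim. The same holds for right pieces. In particular, only finitely many pieces are involved.

For large $n$, distinct triples counted by $N_{\bm\alpha\bm\beta}(n)$ give distinct words as in the claim. Hence $N_{\bm\alpha\bm\beta}(n)\le1$. If moreover $n\in S(\bm\alpha,\bm\beta)\setminus S^+(\bm\alpha,\bm\beta)$, then the return of length $n$ in the word provided by the claim avoids the thick components. Being long, it makes at least $k+1$ consecutive laps of some thin cycle $c_i$. Then $c_i^\infty\in Z$, and the word splits into a left piece, extra laps and a right piece. Thus $N_{\bm\alpha\bm\beta}(n)=1$.
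\end{IEEEproof}

We first apply the criterion to the run-length constraints raised in~\cite{wu}.

\begin{corollary}
Let $|\mathcal X|\ge4$, and let $X$ forbid runs of more than $r$ equal letters. For every single label $\bm\alpha$ that occurs in $X$ and has length $\ell\ge r$, a finite-type code achieves capacity.
\end{corollary}
\begin{IEEEproof}
Let $z$ be a word of length at least $\ell$ with no two adjacent letters equal. Require it to avoid the last letter of $\bm\alpha$ throughout, and the first letter of $\bm\alpha$ in its last $\ell$ positions. Such words exist in every length at least $\ell$. The word $\bm\alpha z\bm\alpha$ obeys the constraint and contains exactly two occurrences of $\bm\alpha$, so it is a return.

The words of length $\ell$ that avoid the last letter of $\bm\alpha$ and have no equal adjacent letters lie in one thick component, since at least three letters are available. Hence every large integer belongs to $S^+(\bm\alpha,\bm\alpha)$. Theorem~\ref{thm:crit} applies with all subsets empty.
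\end{IEEEproof}

A \emph{spoke} at a vertex $B$ consists of a path from $B$ to a vertex $v$, a cycle at $v$, and a path back to $B$. These are simple and otherwise disjoint. Spokes that meet only at $B$ form a spoke graph, and its standard channel has the single label $B$. Han, Marcus and Wu~\cite{hmw} conjectured that, for such a channel, a capacity-achieving Markov input exists only if a capacity-achieving finite-type code does.

\begin{corollary}
This conjecture is false. There is a spoke graph with nineteen spokes for which a first-order Markov input of full support achieves capacity, but no finite-type code does.
\end{corollary}
\begin{IEEEproof}
For each class $a(d)$ in Lemma~\ref{lem:choi}, take a spoke whose cycle has length $d$. Let the total length of its two paths be the least integer $n\geq2$ in the class. Every $n\ge2$ is then the length of exactly two returns.

Let $\xi>0$ satisfy $\sum_{n\ge2}\xi^n=1$, so that the capacity is $-\log\xi$. Choose returns independently, each return of length $n$ with probability $\xi^n/2$. The stationary version of this input has full support and achieves capacity. It is first-order Markov by Lemma~\ref{lem:markov}.

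There are no thick components, and each set $\mathcal I_i(B)$ and $\mathcal O_i(B)$ is a singleton. The condition of Theorem~\ref{thm:crit} would therefore give a subfamily of the classes covering every large integer exactly once. Lemma~\ref{lem:choi} rules this out.
\end{IEEEproof}

\section{Conclusion}
We determined when capacity-achieving finite-type codes exist for equal-length labels with distinct colors, under constraints whose memory is at most the label length. Dropping either the bound on the memory or the requirement of distinct colors makes the question undecidable over the DNA alphabet, even when a Markov input is known to achieve capacity. In particular, no general procedure extends the single-label construction to all finite-type constraints and finds a capacity-achieving finite-type code or reports that none exists.

Two natural cases are not covered. One is an unconstrained input with labels of distinct colors and unequal lengths. The other is a global GC-content constraint, which is not of finite type.

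\end{document}
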